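# Recognition of Maximally Frequent Tag Tree Patterns with Few Wildcards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tag tree pattern describes ordered trees by means of labeled edges, wildcard edges that match every label, and structured variables. It is maximally frequent in a set of trees if it is frequent and no frequent pattern has a strictly smaller language. We ask how the cost of recognizing such a pattern depends on the number of its wildcards, when the set of possible tags is infinite. Without wildcards, polynomial time suffices. With at most $k$ wildcards, the problem is $\Pi_2^p$-complete for every fixed $k\ge1$. With logarithmically many wildcards, it is PSPACE-complete. Both lower bounds hold for two input trees, and the first holds at height five. In particular, unless P = NP, the polynomial time maximality test of Miyahara et al. cannot be repaired even for patterns with one wildcard.

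## 1 Introduction

**Background:** Miyahara, Suzuki, Shoudai, Uchida, Takahashi and Ueda [6] introduced ordered tag tree patterns for mining semistructured documents. Their method generates frequent patterns and keeps those whose languages are minimal under inclusion. A pattern can have a smaller language than $\pi$ without being obtained from $\pi$ by substitution. They noticed one cause of this: in a certain position, a wildcard "?" and a variable are interchangeable. Their maximality test allows for that exchange and then tries a few substitutions.

**Data mining problems and main results:** We ask how much harm a few wildcards can do. MAXIMALITY TEST is the problem of deciding whether a given frequent pattern $\pi$ is maximally frequent. We bound the number of wildcards in $\pi$, and place no bound on the patterns that compete with it. For an infinite set of tags compared by equality, and a positive frequency threshold, we prove the following.

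| Wildcards in $\pi$ | MAXIMALITY TEST | Theorems |
|---|---|---|
| none | polynomial time | 3 |
| at most $k$, for fixed $k\ge1$ | $\Pi_2^p$-complete | 1, 4 |
| at most $C\log_2\lvert\pi\rvert$, for fixed $C\ge1$ | PSPACE-complete | 2, 4 |

The last two rows are the main results. The first essentially confirms the test of [6] for patterns without wildcards, once a step for keywords is added.

Theorem 3 of [6] asserts a polynomial time bound for all patterns. Example 1 below shows that its algorithm is incorrect, and Theorem 2 shows that the assertion itself fails unless P = PSPACE.

Our upper bounds come from one fact. If a pattern with $k$ wildcards misses some instance of another pattern, then it misses an instance in which every substituted tree has height and degree $O(2^k)$. The number of variables plays no role in this bound.

**Related works:** Suzuki et al. [9, 10] gave polynomial time algorithms that find one ordered term tree with a minimal language covering a sample. Our problem is to test a prescribed pattern. Enumeration with wildcards was studied further in [5]; our results concern the definitions of [6]. Kimelfeld and Kolaitis [2] and Komoto et al. [3] proved that enumerating maximal frequent subtrees is hard. In their setting, a single tree can be tested by adding one leaf in every possible way.

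For XPath patterns, Miklau and Suciu [4] proved that containment is coNP-complete, also with a bounded number of wildcards. We borrow their sliding construction, which simulates a union by a single pattern, and their strategy of bounding a counterexample. Czerwiński et al. [1] refuted a local criterion for minimizing the size of such patterns and proved minimization $\Sigma_2^p$-complete. Those patterns have a different matching relation, and those problems involve no sample.

**Organization:** Section 2 fixes notation and compares patterns of the same shape. Section 3 proves the lower bounds. Section 4 gives the algorithms and proves their correctness.

## 2 Preliminaries

### 2.1 Tag Tree Patterns as Bracket Expressions

Trees are rooted and ordered, and each edge carries a tag or a keyword. The set of all tags is infinite. Patterns take their labels from given finite sets $Tag$ and $KW$. A tag matches only itself, and a keyword matches the keywords that contain it as a substring. We fix a tag outside $Tag$ and call it *blank*.

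A *branch* $a(F)$ is an edge labeled $a$ with the forest $F$ below it. A *forest* is a possibly empty sequence of branches. We identify a tree with the forest below its root, and write $(F)$ for a branch with a blank top edge. A branch with nothing below its top edge is a *leaf*.

**Definition 1.** A *tag tree pattern*, or *pattern*, is a possibly empty sequence of *items*. An item is a labeled edge $a(A)$ with $a\in Tag\cup KW$, a wildcard $(A)$, or a variable $[A]$, where $A$ is a pattern. Items of the first two kinds are *edge items*. The *language* $L(\pi)$ is the set of forests that $\pi$ matches under the following rules.

1. An edge item over $A$ matches a single branch $b(F)$ if its label matches $b$ and $F\in L(A)$. A wildcard matches every label.
2. The item $[A]$ matches a forest that contains, at any depth, a branch $b(F)$ with $F\in L(A)$.
3. A sequence of items matches a forest that can be cut into consecutive blocks matched by the successive items.

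This is the definition of [6] in linear notation. Rule 2 describes the substitution of a tree for a variable, where the root and one leaf of that tree become the endpoints of the variable.

We abbreviate $(\,)$ to $o$ and $[\,]$ to $\ast$. Thus $\ast$ matches every nonempty forest. Exponents denote repetition. Edges and variables are called *links*, and $|\pi|$ is the number of links. When a forest is used as a pattern, its blank edges are read as wildcards.

Let $\overline\pi\in L(\pi)$ be the forest obtained by turning every wildcard and variable into a blank edge. For a set $Z$ of variables, $\pi_Z$ is obtained by turning the members of $Z$ into wildcards. We write $\pi_x$ for $\pi_{\{x\}}$. Clearly $L(\pi_Z)\subseteq L(\pi_x)\subseteq L(\pi)$ for $x\in Z$.

We use three immediate facts.

- **(F1)** Each item takes at least one branch. If the numbers of items and branches agree, the match is item by item.
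- **(F2)** If $F\in L(\pi)$, then $|F|\ge|\pi|$, and in case of equality the links correspond place by place. Hence $\overline\pi\in L(\rho)$ and $\overline\rho\in L(\pi)$ imply $\overline\pi=\overline\rho$.
- **(F3)** Changing labels of a forest to blank creates no new match.

### 2.2 The Maximality Problem

Let $\mathcal D$ be a finite nonempty set of trees, and let $0<\sigma\le1$ be rational. A pattern is *frequent* if it matches at least $\sigma|\mathcal D|$ members of $\mathcal D$. A frequent pattern $\pi$ is *maximally frequent*, or *maximal*, if no frequent pattern $\rho$ satisfies $L(\rho)\subsetneq L(\pi)$.

**MAXIMALITY TEST**
**Instance:** $\mathcal D$, $\sigma$, $Tag$, $KW$, and a frequent pattern $\pi$.
**Question:** Is $\pi$ maximal?

In [6] it is also assumed that $\pi$ ceases to be frequent when a variable becomes an edge or a wildcard receives a label. Our hard instances satisfy this assumption, and our algorithms do not need it.

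**Example 1.** Let $Tag=KW=\emptyset$, $\sigma=1$, and
$$\mathcal D=\{\,o\,o\,o\,(o)\,o,\ \ o\,o\,(o\,o)\,(o)\,o\,\},\qquad \pi={\ast}\,o\,({\ast})\,{\ast}.$$
The pattern $\pi$ matches each tree with only one division into blocks. Each variable takes one leaf in one tree and two branches in the other. Hence no substitution that changes $\pi$ leaves it frequent. The exchange in the first step of the test of [6] does not apply, so that test declares $\pi$ maximal.

However, $\rho=o\,o\,{\ast}\,(o)\,o$ is frequent. In any member of $L(\rho)$, the first non-leaf branch follows at least two leaves and is not the last branch. Thus $L(\rho)\subseteq L(\pi)$. The inclusion is strict, since $\overline\pi$ has only four branches.

### 2.3 Patterns of the Same Shape

**Definition 2.** A wildcard is *loose* if it is the displayed non-leaf wildcard in a run of consecutive siblings of one of the forms
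$$[A]\,([B])\,[C],\qquad [A]\,o^i\,({\ast})\,[C],\qquad [A]\,({\ast})\,o^i\,[C]\qquad(i\ge1).$$

The first form is that of [6, Lemma 1]. To our knowledge, exchanges of this kind also occur in the treatment of a single edge label in [10]. We prove the version needed here, with labels and wildcards together.

**Lemma 1.** *Let $\overline\rho=\overline\pi$. Then $L(\rho)\subseteq L(\pi)$ if and only if every link that is a variable in $\rho$ and a wildcard in $\pi$ is loose in $\pi$.*

*Proof.* We first check that turning a loose wildcard into a variable preserves the language. In the first form, a block matched by $[[B]]$ has a branch matched by $([B])$, and the neighboring variables absorb its other branches. In the second form, consider the first non-leaf branch of the block matched by $[{\ast}]$. The $i$ branches just before it are leaves, so $o^i\,({\ast})$ can be placed there, and the neighboring variables absorb the rest. The third form is symmetric. Other loose wildcards stay loose after such a change. This proves sufficiency.

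For necessity, assume the inclusion, and let $x$ be a variable of $\rho$ that is a wildcard of $\pi$. Let $u$ be its upper endpoint. Let $r_1\cdots r_h$ be the items of $\pi$ below $u$, with $x$ at the top of $r_j=(A)$, and put $z_i=\overline{r_i}$.

In $\overline\pi$, replace $z_j$ by a forest $E$ that contains $z_j$ and has $d$ further blank edges. The result lies in $L(\rho)$, so $\pi$ matches it. Let $F$ be the new forest below $u$.

*Claim. If $F$ has more than $d$ branches, then $r_1\cdots r_h$ matches $F$.*

The match maps vertices injectively and preserves both left-to-right and right-to-left preorder. The replacement does not change the rank of $u$ in either order. So the image of $u$ precedes $u$ in neither order, and is therefore $u$ or a descendant of $u$. A proper descendant has fewer than $|F|-d=|r_1\cdots r_h|$ edges below it, which is too few. This proves the claim.

Taking $E=o\,z_j$ shows that some $r_l$ is a variable, so $h\ge2$. Taking $E=(z_j)$ then shows that $A$ matches the single branch $z_j$. Hence $A$ has exactly one item, and $r_j$ matches no leaf.

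Return to $E=o\,z_j$. Exactly one variable $r_l$ takes two branches, and $l<j$ because $r_j$ cannot take the new leaf. If $r_{j-1}$ is an edge item, it takes the new leaf and so equals $o$. If $r_{j-2}$ is also an edge item, it takes $z_{j-1}=o$ and so equals $o$. This continues until a variable is reached. By symmetry, $r_j$ lies in a run $[A']\,o^i\,r_j\,o^{i'}\,[C]$ with $i,i'\ge0$. In particular $h\ge3$.

Taking $E=(z_j\,o)$ now shows that the single item $A$ matches two branches, so $A=[B]$. If $i=i'=0$, we are done. Otherwise assume by symmetry that $i>0$, and take $E=(o)\,z_j$. The item $r_{j-1}=o$ cannot take $(o)$, so the variable that takes two branches is to the right of $r_j$. Thus $r_j$ takes $(o)$, which forces $r_j=({\ast})$. Also $r_{j+1}$ takes the non-leaf $z_j$, which forces $i'=0$. So $x$ is loose. □

## 3 Hardness Results of Testing Maximality

In this section $\sigma=1$ and $KW=\emptyset$. Sans-serif letters are tags.

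### 3.1 A Construction with Two Trees

A forest is *generic* for a pattern $Q$ if it is matched by $Q$ but by no $Q_x$.

**Lemma 2.** *Let $P$ and $P'$ be items with top label $\mathsf c$ and no loose wildcards. Let $t_1\notin L(P')$ be generic for $P$, and let $t_2\notin L(P)$ be generic for $P'$. Put*
$$\pi={\ast}\,P\,P'\,{\ast},\qquad T_i=o\ \overline P\ t_i\ \overline{P'}\ o,\qquad \mathcal D=\{T_1,T_2\}.$$
*Then $\pi$ is frequent, and no other pattern obtained from $\pi$ by substitution or by labeling wildcards is frequent. Moreover, $\pi$ fails to be maximal if and only if some edge item $r$ satisfies*
$$\{t_1,t_2\}\subseteq L(r)\subseteq L(P)\cup L(P'). \tag{1}$$

*Proof.* Clearly $\pi$ matches both trees. Let $\rho=r_1r_2\cdots$ be frequent with $L(\rho)\subseteq L(\pi)$. By (F1), it has four or five items.

Suppose it has four. For every branch $z\in L(r_2)$ we have $\overline{r_1}\,z\,\overline{r_3}\,\overline{r_4}\in L(\pi)$, so $z\in L(P)$. Taking $z=\overline{r_2}$ shows that $r_2$ is an edge item labeled $\mathsf c$, and hence $L(r_2)\subseteq L(P)$. Likewise $L(r_3)\subseteq L(P')$. Therefore $r_2r_3$ takes $t_1\overline{P'}$ in $T_1$ and $\overline P\,t_2$ in $T_2$.

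By (F2) and Lemma 1, $r_2=P_Z$ for some $Z$. Since $t_1$ is generic, $Z$ is empty. Likewise $r_3=P'$. Each of $r_1,r_4$ matches both $o$ and a forest of two branches, so each is $\ast$. Thus $\rho=\pi$.

Suppose that $\rho$ has five items. Then $r_3$ matches both $t_1$ and $t_2$. This cannot happen if $\rho$ comes from $\pi$ by substitution or labeling, for then $L(r_3)$ lies in $L(P)$ or in $L(P')$. For every branch $z\in L(r_3)$ we have $o\,\overline P\,z\,\overline{P'}\,o\in L(\pi)$, so $z\in L(P)\cup L(P')$. Taking $z=\overline{r_3}$ shows that $r_3$ is an edge item, and it satisfies (1).

Conversely, if $r$ satisfies (1), then ${\ast}\,P\,r\,P'\,{\ast}$ is frequent. Its language lies in $L(\pi)$ and omits $\overline\pi$. □

A *stub* is a branch $\mathsf a(F)$ in which $F$ is a single leaf. A forest is *clean* if it contains no stub at any depth.

Both reductions supply items $P_1,\dots,P_m$ without loose wildcards, and non-leaf branches $V,v,w$ whose labels are blank or in $Tag$. All of these have top label $\mathsf c$ and satisfy the following conditions.

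- **(C1)** $V$ is generic for every $P_i$. Some $P_i$ matches $v$, and $v$ is generic for every $P_i$ that matches it.
- **(C2)** No $P_i$ matches $w$.
- **(C3)** $V$ and $v$ are clean. The branch $w$ contains a stub. Every stub in $w$ equals $\mathsf a(o)$ and has at least two siblings on each side.

Following the sliding construction of [4], put $W\langle z\rangle=\mathsf c(V^m\,z\,V^m)$ and
$$P=\mathsf c({\ast}\,P_1\cdots P_m\,{\ast}),\qquad P'=\mathsf c([\,{\ast}\,\mathsf a(o)\,{\ast}\,]),\qquad t_1=W\langle v\rangle,\qquad t_2=W\langle w\rangle.$$

**Lemma 3.** *These objects satisfy the hypotheses of Lemma 2. The resulting pattern $\pi$ has one more wildcard than $P_1\cdots P_m$, and the following hold.*

*(a) Suppose that an edge item $r_0$ matches $v$ and $w$, and that every member of $L(r_0)$ is matched by some $P_i$ or by $[\,{\ast}\,\mathsf a(o)\,{\ast}\,]$. Then $\pi$ is not maximal.*

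*(b) Suppose that every edge item matching $t_1$ and $t_2$ also matches $W\langle z\rangle$ for some clean branch $z$ that no $P_i$ matches. Then $\pi$ is maximal.*

*Proof.* In a match of $P$ with $W\langle z\rangle$, the items $P_1,\dots,P_m$ take $m$ consecutive branches, avoiding the first and the last. Every such interval contains $z$, and $z$ can occupy any position in it. Hence
$$W\langle z\rangle\in L(P)\iff z\in L(P_1)\cup\dots\cup L(P_m). \tag{2}$$
So $P$ matches $t_1$ but not $t_2$. The branch $t_1$ is generic for $P$, by (C1) and because $V$ is not a leaf.

By (C3), $P'$ matches $t_2$ but not $t_1$. If the outer variable of $P'$ becomes a wildcard, a match needs exactly one branch below the top edge. If one of its two $\ast$'s becomes a wildcard, a match needs a stub with exactly one sibling on some side. Thus $t_2$ is generic for $P'$. Neither $P$ nor $P'$ has a loose wildcard.

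In case (a), the item $W\langle r_0\rangle$ satisfies (1), by (2) and (F3). In case (b), $W\langle z\rangle$ is outside $L(P)$ by (2), and outside $L(P')$ because it is clean. So no edge item satisfies (1). □

To apply part (b), we use the following observation.

**Replacement rule.** Let $r$ match $t_1$ and $t_2$, and fix a match with $t_2$. Consider an edge of $t_2$ with a label $g\in Tag$.

- If it is not the image of a labeled edge of $r$, it can be made blank without losing the match.
- If it is the image of the top edge of an item $g(A)$ of $r$, the forest below it can be replaced by any member of $L(A)$. Moreover, $A$ matches the forest below some $g$-edge of $t_1$.

Such changes can be combined at edges none of which lies below another. At a stub, the second case gives $A={\ast}$, since $A$ matches $o$ and $t_1$ is clean. So at each stub of $w$ we can either make the $\mathsf a$-edge blank or put an arbitrary nonempty forest below it.

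### 3.2 One Wildcard

**Theorem 1.** MAXIMALITY TEST *is $\Pi_2^p$-hard even if $\pi$ has exactly one wildcard, $\sigma=1$, $|Tag|=5$, $KW=\emptyset$, and $\mathcal D$ consists of two trees of height five.*

*Proof.* Deciding the truth of
$$\Phi=\exists Y_1\cdots\exists Y_l\ \forall X_1\cdots\forall X_n\ (D_1\vee\dots\vee D_m),$$
where the $D_i$ are conjunctions of literals, is $\Sigma_2^p$-complete [8]. We may assume that no $D_i$ contains complementary literals. By splitting each $D_i$ on a new universal variable, we may also assume that each mentions some $X_j$. We construct $\pi$ so that it is maximal if and only if $\Phi$ is false.

Let $p=\mathsf p(\,)$, $q=\mathsf q(\,)$ and $e=\mathsf c(\,)$. All our objects have the form
$$\mathsf c\big(e\,e\ \mathsf b(B_1)\cdots\mathsf b(B_l)\ \mathsf a(A_1)\cdots\mathsf a(A_n)\ e\,e\big),$$
so matches between them are position by position.

- In $P_i$, let $B_j$ be $[p]$, $[q]$ or $\ast$ according as $D_i$ contains $Y_j$, $\neg Y_j$ or neither. Let $A_j$ be $[{\ast}]$, ${\ast}\,{\ast}$ or $\ast$ according as $D_i$ contains $X_j$, $\neg X_j$ or neither.
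- In $V=v$, let every $B_j$ be $(p)\,(q)$ and every $A_j$ be $(o\,o)\,(o\,o)$.
- In $w$, let every $B_j$ be $(q)\,(p)$ and every $A_j$ be $o$.

Every $P_i$ matches $V$. Turning one variable into a wildcard changes some $B_j$ to $(p)$, $(q)$ or $o$, or changes some $A_j$ to $({\ast})$, $[o]$, $o\,{\ast}$, ${\ast}\,o$ or $o$. None of these matches the corresponding forest of $V$. This proves (C1). Neither $[{\ast}]$ nor ${\ast}\,{\ast}$ matches $o$, which gives (C2). Condition (C3) is clear. The $P_i$ have no wildcards, and the trees $T_1,T_2$ have height five.

Suppose that $\Phi$ is true, and fix suitable values of the $Y_j$. Define $r_0$ by taking every $A_j={\ast}$, and $B_j=[p]$ or $[q]$ according as $Y_j$ is true or false. It matches $v$ and $w$.

Let $z\in L(r_0)$, and let $F_j$ be its forest in position $A_j$. If some $F_j$ is a single leaf, then $[\,{\ast}\,\mathsf a(o)\,{\ast}\,]$ matches $z$. Otherwise, declare $X_j$ true exactly when $[{\ast}]$ matches $F_j$. When $X_j$ is false, $F_j$ consists of at least two leaves, so ${\ast}\,{\ast}$ matches it. Some $D_i$ is satisfied, and then $P_i$ matches $z$. By Lemma 3(a), $\pi$ is not maximal.

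Suppose that $\Phi$ is false, and let $r$ match $t_1$ and $t_2$. We apply the replacement rule inside $w$. Each $\mathsf b$-edge can either be made blank, or is matched by an item $\mathsf b(B)$ such that $B$ matches both $(p)\,(q)$ and $(q)\,(p)$. If $B$ has one item, it is a variable and matches $(p)$ or $(q)$ alone. If $B$ has two items, it matches $(p)\,(p)$.

So we make each $\mathsf b$-edge blank or put one of these three forests below it. Declare $Y_j$ true exactly when $p$ now occurs in position $B_j$. Choose values of the $X_j$ that falsify every $D_i$. At the $j$th stub, either make the $\mathsf a$-edge blank, or put below it $(o)$ if $X_j$ is true and $o\,o$ if $X_j$ is false.

The resulting branch $z$ is clean, and $r$ matches $W\langle z\rangle$. Each $D_i$ has a false literal, and $P_i$ fails to match $z$ in the position of that literal. By Lemma 3(b), $\pi$ is maximal. □

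### 3.3 Logarithmically Many Wildcards

**Theorem 2.** MAXIMALITY TEST *is PSPACE-hard even if $\pi$ has at most $\log_2|\pi|$ wildcards, $\sigma=1$, $|Tag|=3$, $KW=\emptyset$, and $\mathcal D$ consists of two trees.*

*Proof.* Deciding the truth of $\Phi=\exists Y_1\forall X_1\cdots\exists Y_n\forall X_n\,\varphi$, with $\varphi$ in 3CNF, is PSPACE-complete [8]. By adding unused Boolean variables, we may assume that $n=N2^N-1$ with $N\ge2$. We use $O(N)$ wildcards to force a game tree of depth $n$. The clauses are then checked without wildcards.

*A counter.* A *code* is a quadruple of bits $(\mathit{digit},\mathit{carry},\mathit{end},\mathit{go})$. Define $\gamma''=f(\gamma,\gamma')$ by
$$\mathit{digit}''+2\,\mathit{carry}''=\mathit{digit}+\max(\mathit{carry}',\mathit{end}'),\qquad \mathit{end}''=\mathit{end},\qquad \mathit{go}''=1-\mathit{end}''\cdot\mathit{carry}''.$$
Let $\gamma_1=\dots=\gamma_{N-1}=(0,0,0,0)$ and $\gamma_N=(0,0,1,0)$. For $t>N$ let $\gamma_t=f(\gamma_{t-N},\gamma_{t-1})$.

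The digits of $\gamma_{jN+1},\dots,\gamma_{jN+N}$ spell $j$ modulo $2^N$, least significant digit first. The first overflow occurs for $j=2^N$. Thus $\mathit{go}=1$ for $N<t\le N+n$, and $\mathit{go}=0$ for $t=N+n+1$.

*Encoding.* A forest is *full* if the lower endpoint of every edge has zero or eight children. Within a full forest, the item $I=[{\ast}^8]$ matches exactly the non-leaf branches. At a vertex with eight children:

- children 1 and 2 will record an existential choice;
- children 3 and 4 are its *successors*;
- children 5 to 8 give its code, a leaf meaning 0 and a non-leaf meaning 1.

Let $\langle\gamma\rangle$ be the sequence of four items obtained from $\gamma$ by writing $o$ for 0 and $I$ for 1. For a forest $F$, define $K_F=U_1$, where
$$U_{N+1}=\mathsf a(F),\qquad U_t=\big(o\ o\ U_{t+1}\ o\ \overline{\langle\gamma_t\rangle}\big)\quad(1\le t\le N).$$
The lower endpoint of the top edge of $U_t$ has *level* $t$. More generally, a non-leaf successor of a vertex of level $t$ has level $t+1$.

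*Forbidden patterns.* Let $R_1,\dots,R_m$ be the following patterns.

**(R1)** Take $R_1=[\,{\ast}\,\mathsf a([o])\,{\ast}\,]$ and $[{\ast}^9]$. Also take $[S]$ for every sequence $S\ne o$ of one to seven items, each of which is $o$ or $({\ast}\,{\ast})$.

**(R2)** For all codes with $\gamma''\ne f(\gamma,\gamma')$, take the four patterns $[H_0]$ given by
$$\begin{aligned}
H_0&\in\{\,{\ast}^2\,(H_1)\,{\ast}\,\langle\gamma\rangle,\ \ {\ast}^3\,(H_1)\,\langle\gamma\rangle\,\},\\
H_t&={\ast}^2\,(H_{t+1})\,{\ast}^4\qquad(0<t<N-1),\\
H_{N-1}&\in\{\,{\ast}^2\,(H_N)\,{\ast}\,\langle\gamma'\rangle,\ \ {\ast}^3\,(H_N)\,\langle\gamma'\rangle\,\},\\
H_N&={\ast}^4\,\langle\gamma''\rangle.
\end{aligned}$$
One of these four matches a full forest exactly when there are non-leaf vertices $u_0,\dots,u_N$, each a successor of the previous one, such that $u_0,u_{N-1},u_N$ have codes $\gamma,\gamma',\gamma''$.

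**(R3)** Take $[\,o\,o\,{\ast}^5\,I\,]$, $[\,{\ast}^2\,o\,{\ast}^4\,I\,]$ and $[\,{\ast}^3\,o\,{\ast}^3\,I\,]$. A full forest avoids these exactly when every vertex with $\mathit{go}=1$ has two non-leaf successors and a non-leaf among its first two children.

**(R4)** For each clause, let $J$ be the set of indices $i$ such that the clause mentions $Y_i$ or $X_i$. For each assignment $\alpha$ to $\{Y_i,X_i:i\in J\}$ that falsifies the clause, take $[\,{\ast}\,\mathsf a(A_1)\,{\ast}\,]$, where
$$A_{n+1}={\ast}^8,\qquad A_i=\begin{cases}{\ast}^2\,[A_{i+1}]\,{\ast}^4&(i\notin J),\\ A_i'\,A_i''\,{\ast}^4&(i\in J).\end{cases}$$
Here $A_i'$ is $I\,{\ast}$ if $\alpha(Y_i)=1$, and ${\ast}\,I$ otherwise. Similarly, $A_i''$ is $[A_{i+1}]\,{\ast}$ if $\alpha(X_i)=0$, and ${\ast}\,[A_{i+1}]$ otherwise.

Groups (R1)–(R3) contain a constant number of patterns, each with $O(N)$ wildcards. Group (R4) has no wildcards. No wildcard is loose, since none has exactly one item below it.

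*Claim 1. If $F$ is neither empty nor a single leaf, and no $R_i$ matches $K_F$, then $\Phi$ is true.*

Suppose that $K_F$ is not full, and take a lowest offending vertex. By (R1), it can only have a single child, which is a leaf. By the assumption on $F$, this vertex lies strictly below the lower endpoint of the displayed $\mathsf a$-edge. Then $R_1$ matches. So $K_F$ is full.

By induction using (R2) and (R3), every vertex of level $t\le N+n+1$ has code $\gamma_t$, and has two non-leaf successors if $N<t\le N+n$. We obtain a strategy as follows. At level $N+i$, choose $Y_i=1$ if the first child is a non-leaf. Otherwise choose $Y_i=0$, in which case the second child is a non-leaf. Then move to child 3 if $X_i=0$, and to child 4 if $X_i=1$. A play that falsified a clause would give a match of a pattern of (R4) along its path. So the strategy wins.

*Claim 2. If $\Phi$ is true, there is a blank forest $F$ with eight branches such that no $R_i$ matches $K_F$.*

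Unfold a winning strategy through levels $N+1,\dots,N+n+1$, and give each vertex of level $t$ the code $\gamma_t$. At level $N+i$ with $i\le n$, make exactly one of the first two children a non-leaf, namely the first if the strategy chooses $Y_i=1$. At the last level, make the first four children leaves. Use the branch $(o^8)$ for every non-leaf child that is not a successor.

The resulting $K_F$ is full and avoids (R1)–(R3). Suppose that a pattern of (R4) matches it, with $A_i$ matching the forest below a vertex $u_i$. Then $u_1$ has level $N+1$, and $u_{i+1}$ is at or below a successor of $u_i$. Each of $u_1,\dots,u_n$ therefore has a non-leaf successor, and so has a level, which is at most $N+n$. These levels increase strictly, so $u_i$ has level $N+i$. The match thus describes a play of the strategy that agrees with $\alpha$. This is impossible.

*Claim 3. No $R_i$ matches $K_o$. Only $R_1$ matches $K_{((o))}$, and this forest is generic for $R_1$.*

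In both forests, a non-leaf lower endpoint has either eight children, or one child that itself has at most one child. This excludes all of (R1) except $R_1$. A successor path contains at most $N$ vertices with eight children, which excludes (R2). No vertex has $\mathit{go}=1$, which excludes (R3). There is only one branch below the $\mathsf a$-edge, which excludes (R4).

The item $[o]$ matches $((o))$ but not $o$, so $R_1$ matches only the second forest. Its outer variable cannot become a wildcard, because $N\ge2$. Neither can its two $\ast$'s, because the $\mathsf a$-edge has two siblings on the left and five on the right. Finally, $(o)$ does not match $((o))$. This proves the claim.

Let $R_i^+$ be the forest obtained from $R_i$ by replacing each variable with a blank path of two edges and making each wildcard blank.

*Claim 4. $R_i^+$ is clean and generic for $R_i$.*

It is clean by inspection. A *chain* is a maximal downward path whose inner vertices have exactly one child. Each chain of $R_i$ contains at most one variable. Since $R_i^+$ and $R_i$ have equally many leaves, a match of $(R_i)_x$ with $R_i^+$ could substitute only paths. Their chains would then correspond place by place. But the chain of $x$ has no variable in $(R_i)_x$, and is longer in $R_i^+$. So there is no such match.

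*The instance.* Let $e=(o)$ and $z_F=\mathsf c(e^m\ \mathsf b(K_F)\ e^m)$. Put
$$P_i=\mathsf c({\ast}^i\ \mathsf b(R_i)\ {\ast}^{m+1-i}),\qquad V=\mathsf c(e\ \mathsf b(R_1^+)\cdots\mathsf b(R_m^+)\ e),\qquad v=z_{((o))},\qquad w=z_o.$$
Then $P_i$ matches $z_F$ exactly when $R_i$ matches $K_F$, and $P_i$ matches $V$ item by item. No branch immediately below the top edge of $V$ or $v$ is a leaf. With Claims 3 and 4, this gives (C1)–(C3).

If $\Phi$ is false, let $r_0$ be $z_F$ with $\ast$ in place of $F$. By Claim 1 and (F3), Lemma 3(a) applies, so $\pi$ is not maximal.

If $\Phi$ is true, let $r$ match $t_1$ and $t_2$, and apply the replacement rule at the unique stub of $w$. Either make its $\mathsf a$-edge blank, or put the forest of Claim 2 below it. The result is clean. It is matched by no $P_i$, by (C2) and (F3) in the first case and by Claim 2 in the second. By Lemma 3(b), $\pi$ is maximal.

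The number $k$ of wildcards of $\pi$ is $O(N)=O(\log n)$. Finally, repeat the pattern $[{\ast}^9]$ in the list $2^k$ times. This adds no wildcard, keeps the construction polynomial, and ensures $|\pi|\ge2^k$. □

## 4 Testing Maximality of Tag Tree Patterns

### 4.1 Algorithms for Testing Maximality

As in [6], a variable is *surrounded* if its item has the form $[[B]]$ and it has an adjacent variable sibling on each side.

**Algorithm A**
**Input:** An instance of MAXIMALITY TEST in which $\pi$ has no wildcard.
**Output:** "Maximal" if and only if none of the following patterns is frequent.

1. The patterns obtained by replacing one item $[A]$ with $[[A]]$, ${\ast}\,[A]$ or $[A]\,{\ast}$.
2. The patterns obtained by turning one variable into a labeled edge, or by replacing one keyword with a longer member of $KW$ that contains it.
3. The patterns $\pi_x$ with $x$ not surrounded, and $\pi_{\{x,y\}}$ with $x,y$ adjacent surrounded siblings.

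A *$k$-small instance* of a pattern $\rho$ keeps its labeled edges, makes its wildcards blank, and substitutes a blank tree for each variable. Each substituted tree must have height at most $2^{k+1}$, and at most $2^{k+1}+1$ children at every vertex.

**Algorithm B**
**Input:** An instance of MAXIMALITY TEST in which $\pi$ has $k$ wildcards.
**Output:** "Not maximal" if and only if some pattern $\rho$ with $|\rho|\le\max_{T\in\mathcal D}|T|$ passes all three checks.

1. $\rho$ is frequent.
2. Either $\overline\rho\ne\overline\pi$, or some variable of $\pi$ is a wildcard of $\rho$ that is not loose in $\rho$.
3. $\pi$ matches every $k$-small instance of $\rho$.

### 4.2 Correctness of the Algorithms

We first describe matching by a recursion. Let $\mathcal S$ consist of all final segments $S$ of sibling sequences in $\pi$, including the empty one, together with the patterns ${\ast}\,S$ and all variable items of $\pi$. It has $O(|\pi|+1)$ members. If $\pi$ has $k$ wildcards, then at most $k$ members begin with a wildcard.

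The *type* of a forest $F$ is $\tau(F)=\{S\in\mathcal S:F\in L(S)\}$. The empty forest is matched only by the empty pattern. For a forest $b(F)\,G$, Definition 1 gives two rules.

- An edge item over $A$, followed by $S$, matches it exactly when the label matches $b$, $F\in L(A)$ and $G\in L(S)$.
- The pattern $[A]\,S$ matches it exactly when $G\in L([A]\,S)$, or when both $F\in L(A)\cup L([A])$ and $G\in L(S)\cup L({\ast}\,S)$.

Thus $\tau(b(F)\,G)$ is computable in polynomial time from $b$, $\tau(F)$ and $\tau(G)$, and is monotone in the two types. In particular, matching takes polynomial time, as is known from [9]. Monotonicity also gives the following property.

**(M)** If a final segment of a sibling sequence is replaced by a forest whose type is a subset of that segment's type, the type of the whole forest gains no member.

**Theorem 3.** *For patterns without wildcards, Algorithm A solves* MAXIMALITY TEST *in polynomial time.*

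*Proof.* There are polynomially many listed patterns, and their languages lie in $L(\pi)$. Those of steps 1 and 2 omit $\overline\pi$, by (F2). Those of step 3 have a wildcard that is not loose, so their languages are strictly smaller by Lemma 1. Hence $\pi$ is not maximal if a listed pattern is frequent.

Conversely, let $\rho$ be frequent with $L(\rho)\subsetneq L(\pi)$. A match of $\pi$ with $\overline\rho$ sends every edge of $\pi$ to a labeled edge of $\rho$. So $\rho$ is obtained from $\pi$ by lengthening keywords and substituting patterns for variables. Undoing any of these operations can only enlarge the language.

Suppose that the pattern substituted for the variable of some item $[A]$ has at least two links. If it has several items, the resulting block has its language inside $L({\ast}\,[A])$ or $L([A]\,{\ast})$. If it has one item, that language is inside $L([[A]])$. So a pattern of step 1 is frequent. If a variable becomes a labeled edge, or a keyword is lengthened, then a pattern of step 2 is frequent.

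Otherwise $\rho=\pi_Z$ for some $Z$. If all members of $Z$ were surrounded and no two were adjacent siblings, they would all be loose in $\rho$. Here we use that the only child of a surrounded variable is not surrounded. Lemma 1 would then give $L(\rho)=L(\pi)$. So $Z$ contains a set tested in step 3, and the corresponding pattern is frequent. □

**Lemma 4.** *Let $\pi$ have at most $k$ wildcards. Then $L(\rho)\subseteq L(\pi)$ if and only if $\pi$ matches every $k$-small instance of $\rho$.*

*Proof.* Necessity is clear. Suppose that some forest lies in $L(\rho)\setminus L(\pi)$, and fix a match of $\rho$ with it. Give each image of a labeled edge of $\rho$ exactly that label, and make all other edges blank. A pattern label that matches a new label also matches the old one, so the result is still outside $L(\pi)$. Choose a smallest counterexample of this form.

Let $g$ be the tree substituted for a variable. Its *trunk* is the path between the two endpoints of that variable.

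Suppose that a vertex of $g$ has $2^k+1$ consecutive children in $g$ off the trunk. In the counterexample, consider the final segments of the sibling sequence that begin at these children. Two of them, $G$ and a shorter $G'$, agree on all members of $\mathcal S$ that begin with a wildcard. Neither is matched by the empty pattern or by a pattern beginning with a labeled edge. A pattern that begins with a variable and matches $G'$ also matches $G$.

Hence $\tau(G')\subseteq\tau(G)$. Replacing $G$ by $G'$ deletes only branches of $g$ off the trunk. By (M) it gives a smaller counterexample, which is a contradiction. So every vertex of $g$ has at most $2\cdot2^k+1$ children in $g$.

Next suppose that a downward path in $g$ has $2^k+1$ edges, all on the trunk or all off it. In the counterexample, two of these edges head branches $(H)$ and $(H')$ that are matched by the same wildcard items of $\pi$, with $(H')$ inside $H$. Labeled items match neither branch. Also, $H'\in L(A)\cup L([A])$ implies $H\in L([A])$.

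The two rules therefore give $\tau((H')\,G)\subseteq\tau((H)\,G)$ for every $G$. Replacing $(H)$ by $(H')$ removes only edges of $g$ and keeps the lower end of the trunk. By (M) it again gives a smaller counterexample.

A path from the root of $g$ consists of trunk edges followed by other edges. So $g$ has height at most $2\cdot2^k$, and the counterexample is $k$-small. □

**Theorem 4.** *Algorithm B solves* MAXIMALITY TEST. *For every fixed $k$, the restriction to patterns with at most $k$ wildcards is in $\Pi_2^p$. In general, an instance of length $s$ with $k$ wildcards can be decided in space $2^{O(k)}s^{O(1)}$.*

*Proof.* Since $\sigma>0$, every frequent pattern satisfies the size bound in the algorithm. By Lemma 4, check 3 is equivalent to $L(\rho)\subseteq L(\pi)$. Given this inclusion, (F2) and Lemma 1 show that check 2 is equivalent to $L(\rho)\ne L(\pi)$. So the algorithm is correct.

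Checks 1 and 2 take polynomial time. For fixed $k$, the $k$-small instances have size $O(|\rho|)$, so check 3 is in coNP. Guessing $\rho$ places non-maximality in $\Sigma_2^p$.

For general $k$, every $k$-small instance has height and degree at most $h=|\rho|(2^{k+1}+1)$. To refute the inclusion, guess a forest recursively as empty or as $b(F)\,G$, where $b$ is blank or in $Tag\cup KW$. Each call returns only the types of its forest with respect to $\pi$ and to $\rho$. Accept if the whole forest is matched by $\rho$ and not by $\pi$.

Recursion depth $O(h^2)$ suffices, and each call stores polynomially many bits. By Savitch's theorem [7], nondeterministic space can be simulated deterministically with a quadratic increase. So check 3 takes space $2^{O(k)}s^{O(1)}$, and we reuse this space for every $\rho$. □

Theorems 1–4 establish the table in Section 1. They also settle inclusion in its last two cases.

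**Corollary 1.** *Deciding $L(\rho)\subseteq L(\pi)$ is coNP-complete when $\pi$ has at most $k$ wildcards, for every fixed $k\ge1$. It is PSPACE-complete when $\pi$ has at most $C\log_2|\pi|$ wildcards, for every fixed $C\ge1$.*

*Proof.* The upper bounds were shown for check 3. For hardness, use Theorem 1 with $l=0$, which is a reduction from DNF validity, and Theorem 2. In both cases $r_0$ can be built without knowing whether $\Phi$ is true. The pattern $\rho={\ast}\,P\,W\langle r_0\rangle\,P'\,{\ast}$ is frequent and does not match $\overline\pi$. The two proofs show that $L(\rho)\subseteq L(\pi)$ exactly when $\pi$ is not maximal. □

## 5 Conclusions

Over an infinite set of tags, recognizing a maximally frequent tag tree pattern takes polynomial time if the pattern has no wildcard. The problem is $\Pi_2^p$-complete under any fixed positive bound on the number of wildcards, and PSPACE-complete under a logarithmic bound.

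The hard patterns contain no loose wildcard, and no substitution that changes them leaves them frequent. The difficulty therefore remains after the exchange rule of [6] is completed as in Lemma 1. It comes from strict inclusions in which different trees of the smaller language need different placements of the tested pattern.

The data in the experiments of [6] have height two, while Theorem 1 uses height five. We have not determined the least height at which one wildcard causes hardness.

## References

1. W. Czerwiński, W. Martens, M. Niewerth, and P. Parys. Minimization of tree patterns. *Journal of the ACM*, 65(4), 2018.
2. B. Kimelfeld and P. G. Kolaitis. The complexity of mining maximal frequent subgraphs. *ACM Trans. Database Systems*, 39(4), 2014.
3. K. Komoto, K. Kurita, and H. Ono. The complexity of maximal and closed frequent tree mining on bounded height trees. arXiv:2602.03436, 2026.
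4. G. Miklau and D. Suciu. Containment and equivalence for a fragment of XPath. *Journal of the ACM*, 51(1):2–45, 2004.
5. T. Miyahara, Y. Suzuki, T. Shoudai, T. Uchida, and T. Kuboyama. Enumeration of maximally frequent ordered tree patterns with wildcards for edge labels. *IPSJ Trans. Mathematical Modeling and Its Applications*, 10(2), 2017.
6. T. Miyahara, Y. Suzuki, T. Shoudai, T. Uchida, K. Takahashi, and H. Ueda. Discovery of frequent tag tree patterns in semistructured Web documents. *Proc. PAKDD-2002, Springer-Verlag, LNAI 2336*, pages 341–355, 2002.
7. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.
8. L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22, 1976.
9. Y. Suzuki, R. Akanuma, T. Shoudai, T. Miyahara, and T. Uchida. Polynomial time inductive inference of ordered tree patterns with internal structured variables from positive data. *Proc. COLT-2002, Springer-Verlag, LNAI 2375*, 2002.
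10. Y. Suzuki, T. Shoudai, T. Uchida, and T. Miyahara. Ordered term tree languages which are polynomial time inductively inferable from positive data. *Proc. ALT-2002, Springer-Verlag, LNAI 2533*, 2002. Journal version: *Theoretical Computer Science*, 350:63–90, 2006.
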